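# Exact Decomposition of Low-Rank and Piecewise Constant Plus Sparse Matrices at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many image matrices have both low rank and a sparse gradient. An $N\times n$ matrix of rank $r$ whose rows form $s$ constant runs has about $r(s+n)$ parameters, whereas the two priors taken separately leave $rN$ and $sn$. Can a tractable convex model decompose such a matrix exactly at the smaller count? We show that it can. We introduce a semidefinite-representable norm, the metric correlated total variation (MCTV), which couples the nuclear norm to the total variation through linear inequalities on a Gram matrix. Under incoherence and a minimum run length, it corrects gross errors and missing entries from an effective sample size of order $r(s+n)+N$, up to logarithms. No estimator needs less. We also determine the rate of the best sum of the usual nuclear norm and total variation terms: $rs$ is replaced by $s\sqrt{rn}$. For Gaussian measurements, MCTV attains $r(s+n)$ up to logarithms under a condition only on the harmonic mean of the run lengths.

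## 1 Introduction

A hyperspectral image or a video is commonly unfolded into a matrix with one row for each of its $N$ pixels and one column for each of its $n$ bands or frames. The columns are strongly correlated, so the matrix has low rank (**L**). Neighboring pixels usually belong to the same object, so the gradient is sparse; this prior is called local smoothness (**LSS**). The data also contain gross errors (**S**) and missing entries.

Peng, Wang, Zhang, Wang and Meng [1] asked whether an **L&LSS+S** decomposition can be computed exactly. They pointed out that the many models that add a nuclear norm to a total variation (TV) term had no recovery theory. They proposed the correlated total variation (3DCTV), the sum of the nuclear norms of the gradient maps, and stated a recovery theorem for it.

That theorem has the same form as the one for low rank alone, and it does not reward a sparse gradient. If a gradient map has only $s$ nonzero rows, its incoherence constant is at least $N/s$. So the underlying question remains: how much does the second prior make possible, and can a convex model obtain all of it?

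We answer this question for piecewise constant matrices. The contributions are as follows.

1. We construct the MCTV norm and prove that it gives exact decomposition at the rate $r(s+n)+N$, up to logarithms (Theorem 1). The savings from the two priors multiply.
2. We prove a matching lower bound for all estimators, including the dependence on the corruption rate (Theorem 2).
3. We find the rate of additive models (Theorems 3 and 4). They are polynomially better than either prior alone and polynomially worse than MCTV.
4. We extend the result to compressive sensing, where short runs are allowed (Theorem 5).

**Table 1.** Worst-case effective sample size for exact decomposition, for $s\le N\sqrt{r/n}$. Logarithms, incoherence constants and the common term $rn+N$ are omitted.

| Model | Effective sample size |
|---|---|
| Nuclear norm, 3DCTV, or their sums | at least $rN$ |
| TV terms only | at least $sn$ |
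| Best sum of all these terms | $s\sqrt{rn}$ |
| **MCTV** | $rs$ |
| Any estimator | at least $rs$ |

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines MCTV, and Section 5 states the guarantees. Section 6 treats compressive sensing. Complete proofs follow the conclusion.

## 2 Related Work

### 2.1 Robust PCA

Principal Component Pursuit (PCP) minimizes the nuclear norm of one component plus the $\ell_1$ norm of the other. It is exact under incoherence [2]. It tolerates dense errors with random signs [3], and errors combined with missing entries [4]. The sample sizes in these results are at least of order $rN$.

### 2.2 Robust PCA with Local Smoothness

LRTV [5] is representative of the additive models. The fused regularizer of [1] has been extended to tensors [6] and to other transforms [7]. The recovery guarantees for these regularizers are stated through the rank and incoherence of the transformed data, and do not give the rate $r(s+n)$.

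For one-dimensional TV alone, Genzel, März and Seidel [8] proved that separated jumps allow recovery from a nearly optimal number of Gaussian measurements. Dual vectors that interpolate the signs of the jumps are a standard tool for TV [9], and we use them too.

### 2.3 Simultaneous Structures

Oymak et al. [10] showed that, for sparse and low-rank matrices, combining norms is no better in order than using the best single norm. Their bound involves the ratio of a norm's value at the signal to its Lipschitz constant. This ratio is very small for TV, so the bound does not conflict with Table 1. For sparse low-rank matrices, better rates are known for a norm that is NP-hard to compute [11], and for a nonconvex method when the factors have dominant entries [12]. To our knowledge, no tractable convex model was known to attain the joint rate for low rank and sparse gradient.

Our construction has three precedents. Linear inequalities on squared distances strengthen the semidefinite relaxation of sparsest cut [13]. Maxima of weighted nuclear norms appear in [14]. Nuclear norms weighted by a given graph Laplacian appear in [15]. Here the useful graph depends on the unknown jumps, and one convex norm must serve for all of them.

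## 3 Notations and Preliminaries

The image has $h$ lines of $w$ pixels, and $N=hw$. We assume $N,n\ge2$. The row of $X\in\mathbb R^{N\times n}$ at pixel $x$ is $X_x$. An *edge* $e=(x,x+1)$ joins two neighbors on a line, and $(\nabla X)_e=X_{x+1}-X_x$. For $x,y$ on one line, $[x,y]$ is the set of edges between them. We write $\nabla_1=\nabla$, and $\nabla_2,\nabla_3$ for the differences across lines and across bands. No padding is used.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. The letters $C,c$ denote positive absolute constants.

The target $X_0$ has rank $r\ge 1$ and compact SVD $U\Sigma V^T$. Put $P_U=UU^T$ and $P_U^\perp=\mathrm{Id}-P_U$, and likewise for $V$. A *jump* is an edge with $(\nabla X_0)_e\ne0$. Its *direction* is the unit row vector $\nu_e=(\nabla X_0)_e/\|(\nabla X_0)_e\|$. The jumps cut the lines into *runs*.

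Each entry is independently missing, clean or corrupted, with probabilities $1-p$, $p(1-\rho)$ and $p\rho$. We see $M=X_0+S_0$ on the set $O$ of entries that are not missing, where $S_0$ is supported on the corrupted entries. The restriction to $O$ is denoted by $\mathcal P_O$. We consider two error models.

- **Random signs.** The errors have independent fair signs and arbitrary positive magnitudes. Here $\rho<1$, and we put $\gamma=1-\rho$.
- **Arbitrary values.** The errors are arbitrary. Here $\rho<1/2$, and we put $\gamma=1-2\rho$.

Whatever is called arbitrary may depend on all the random choices. The *effective sample size* is
$$m=p\gamma^2Nn .$$
The setting of [1] is $p=1$, and matrix completion is $\rho=0$.

## 4 The Metric Correlated Total Variation Regularization

Recall that $\|X\|_*$ is the minimum of $\frac12(\operatorname{tr}K+\operatorname{tr}K')$ subject to
$$\begin{pmatrix}K&X\\X^T&K'\end{pmatrix}\succeq0. \tag{1}$$
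Similarly, $\|\nabla X\|_{2,1}$ is the minimum of $\sum_et_e$ subject to
$$\|(\nabla X)_e\|\le t_e\quad\text{for all edges }e. \tag{2}$$
The Gram matrix $K$ and the edge lengths $t$ both define distances between pixels. An additive model leaves these two distances unrelated. We tie them together by requiring
$$K_{xx}+K_{yy}-2K_{xy}\le2\kappa\sum_{e\in[x,y]}t_e\quad\text{for all }x,y\text{ on a common line}. \tag{3}$$

**Definition.** Given $\kappa>0$ and an integer $L\ge2$, let $\tau=2\kappa L$. The MCTV norm is
$$R(X)=\min_{K,K',t}\Big\{\tfrac12(\operatorname{tr}K+\operatorname{tr}K')+\tau\sum_et_e:\ (1),(2),(3)\Big\}.$$

Dropping (3) gives the additive regularizer
$$R_+(X)=\|X\|_*+\tau\|\nabla X\|_{2,1}\le R(X).$$
The extra constraints cost nothing at an incoherent matrix.

**Lemma 1.** *If $\max_x\|U_x\|\le\kappa$, then $R(X_0)=R_+(X_0)$.*

*Proof.* Take $K=U\Sigma U^T$, $K'=V\Sigma V^T$ and $t_e=\|(\nabla X_0)_e\|$. With $u=U_x-U_y$, the left side of (3) is
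$$u\Sigma u^T\le\|u\|\,\|u\Sigma\|\le2\kappa\|(X_0)_x-(X_0)_y\|\le2\kappa\sum_{e\in[x,y]}t_e.\qquad\square$$

Thus (3) can raise the cost of competing matrices but leaves the cost of the target unchanged. The MCTV-RPCA model is
$$\min_X\ R(X)+\lambda\|\mathcal P_O(M-X)\|_1. \tag{4}$$
It is a semidefinite program of polynomial size, and it uses no information about the positions of the jumps.

## 5 Recovery Guarantee of MCTV-RPCA

### 5.1 Incoherence Conditions

Let $\mathcal M(r,L,\mu)$ be the set of rank-$r$ matrices whose runs all have at least $L$ pixels and which satisfy
$$\max_x\|U_x\|^2\le\frac{\mu r}N, \tag{5}$$
$$\max_j\|V_j\|^2\le\frac{\mu r}n,\qquad\|UV^T\|_\infty^2\le\frac{\mu r}{Nn}, \tag{6}$$
$$\|\nu_e\|_\infty^2\le\frac\mu n\quad\text{for every jump }e. \tag{7}$$
Conditions (5) and (6) are those of PCP. Condition (7) says that a jump is visible in many bands, so that a few entries per pixel can locate it. Nothing is assumed about the sizes of the jumps, the condition number, or the alignment of jumps on different lines.

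In this section $\kappa=\sqrt{\mu r/N}$, and $s=N/L$ is an upper bound on the number of runs.

### 5.2 Main Theorems

**Theorem 1 (exact decomposition).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $X_0\in\mathcal M(r,L,\mu)$, and put*
$$D=s\log^3(2L)+n,\qquad\lambda=\frac{c_0}{\sqrt{pD\log(Nn)}}.$$
*In either error model, suppose that*
$$m\ge C_0\,\mu^2\,(rD+N)\log(Nn). \tag{8}$$
*Then, with probability at least $1-(Nn)^{-10}$, $X_0$ is the unique solution of (4). On the same event, if any matrix $E_0$ is added to $M$, every solution $\hat X$ satisfies*
$$\|\hat X-X_0\|_1\le\frac{8\,\|\mathcal P_OE_0\|_1}{p\gamma}.$$

The last statement covers dense noise, as well as images that are only close to the model class.

For the lower bounds, assume that $r,L\ge2$ are powers of two, that $r$ divides $n$ and $h$, and that $4L$ divides $w$. Let $B$ be an $r\times r$ Hadamard matrix with indices read modulo $r$. For $0\le x_1<w$ and $0\le x_2<h$, give the pixel $x=(x_1,x_2)$ the *type* $a(x)=\lfloor x_1/(2L)\rfloor+x_2 \pmod r$, and set
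$$X^\star_{xj}=B_{a(x),j}.$$
Every type occurs $N/r$ times, and the $r$ nonzero singular values equal $\sqrt{Nn/r}$. Every jump has $n/2$ entries $\pm2$ and is zero elsewhere. Hence $X^\star\in\mathcal M(r,L,2)$.

**Theorem 2 (optimality).** *In either error model, suppose that $m\le\frac1{384}\big(r(s+n)+N\big)$. Then every estimator fails with probability at least $3/8$ for some $X_0\in\mathcal M(r,L,3)$ and some admissible rule for the errors.*

The next two theorems give the rate of additive models.

**Theorem 3 (additive model, upper bound).** *Theorem 1 remains true with $R_+$ in place of $R$, provided that $D$ is replaced by*
$$D_+=s\sqrt{n/r}\,\log(2L)+n.$$

For $i=1,2,3$, call $\|X\|_*$ and $\|\nabla_iX\|_*$ *nuclear terms*, and call $\|\nabla_iX\|_1$ and $\|\nabla_iX\|_{2,1}$ *TV terms*.

**Theorem 4 (additive models, lower bound).** *Let $X_0=X^\star$. Let the signs be random, with $\rho\ge1/2$, $m\ge N$ and $s\ge C$. Replace $R$ in (4) by a nonnegative combination of the above terms. In each of the following cases, with probability at least $0.9$, no choice of the weights and of $\lambda>0$ makes $X^\star$ a solution.*

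- *(a) Only nuclear terms are used, and $m\le c\,rN$.*
- *(b) Only TV terms are used, and $m\le c\,sn$.*
- *(c) All terms are allowed, $L\ge\sqrt{n/r}$, and $m\le c\,s\sqrt{rn}$.*

For example, let $h=w=n$ and $r=L=\sqrt n$. PCP, 3DCTV and TV each need at least order $n^{1/2}$ effective samples per pixel. Their best sum needs about $n^{1/4}$. MCTV needs $O(\log^4n)$, far fewer than the rank.

### 5.3 Flow of the Proof

The proof of Theorem 1 has three parts. First, a dual vector for TV has slack of order $d/L$ at distance $d$ from a jump. Constraint (3) lets us exchange this slack for the weights of a graph that crosses no jump. Its Laplacian $\Delta$ annihilates $X_0$, and $\operatorname{tr}(\mathrm{Id}+\Delta)^{-1}$ is of order $s$ up to logarithms. This is where $s$ replaces $N$.

Second, we split a random matrix into three pieces. One is controlled by the nuclear norm weighted by this graph, one is controlled by TV, and one has small entries. Third, the contraction principle turns this splitting into a bound that holds for all perturbations of $X_0$ at once. No golfing scheme is needed.

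## 6 Extension to Compressive Sensing

With Gaussian measurements we need neither (6), nor (7), nor a minimum run length.

**Theorem 5.** *Let $X_0$ have rank $r$, satisfy (5), and have $s\le N/2$ runs, of lengths $\ell_1,\dots,\ell_s$. Let*
$$\chi=\frac N{s^2}\sum_{i=1}^s\frac1{\ell_i}$$
*be the ratio of their arithmetic mean to their harmonic mean. Take $\kappa=\sqrt{\mu r/N}$ and $L=\lceil N/s\rceil$. Suppose that $\mathcal A$ consists of at least*
$$C\mu\chi\,r(s+n)\log^4N$$
*independent standard Gaussian measurements. Then, with probability at least $1-N^{-10}$, $X_0$ is the unique minimizer of $R(X)$ subject to $\mathcal AX=\mathcal AX_0$.*

Even when the runs are known, the model has $r(s+n-r)\ge r(s+n)/2$ parameters.

Theorem 5 covers Voronoi images such as those simulated in [1]. Fix a partition of the square into convex polygons with distinct spectra, and sample it on a $w\times w$ grid. Then $s\asymp w$. Also $\mu=O(1)$, since a row that occurs $a$ times has $\|U_x\|^2\le1/a$. Horizontal chords grow at least linearly with the distance from the top and bottom of a polygon, so $\chi=O(\log w)$. Thus $O((w+n)\log^5w)$ measurements recover all $w^2n$ entries, with a constant depending only on the partition.

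## 7 Conclusion

One tractable convex norm can exploit low rank and a sparse gradient at the information-theoretic rate, up to logarithms and incoherence constants. Sums of the usual regularizers obtain part of this gain, and provably not all of it.

Theorem 1 requires a minimum run length, so images with sharp tips are covered only by its stability bound or by Theorem 5. The lower bounds concern a class in which smoothness is assumed along one image direction, and further regularity across lines may allow better rates. We have not optimized the logarithms or run experiments. A solver for full-size images remains to be developed.

## Supplementary Material

### A. Subgradients of MCTV

This section uses only (5), with $\kappa=\sqrt{\mu r/N}$ and any integer $L\ge2$.

**Cells.** Cut each run of length $\ell\ge2$ into $\max(2,\lceil\ell/L\rceil)$ intervals whose lengths differ by at most one. Call these intervals *cells*. A run of length one is a cell by itself. Every cell $I$ of a run of length $\ell$ satisfies
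$$\min(\ell,L)/3\le|I|\le L.$$
The number $J$ of cells is at most $N/L$ plus twice the number of runs. So $J\le3s$ in Theorems 1, 3 and 5.

In a run of length at least two, each cell touches at most one jump. Let $\nu_I$ be the direction of that jump, and number the pixels of $I$ as $1,\dots,|I|$ starting next to it. If there is no such jump, put $\nu_I=0$ and number from the left. The edge between pixels $d$ and $d+1$ of a cell is called *inner* and has depth $d_e=d$. All other edges have depth $d_e=0$. For $j\ge0$, the $j$-th *shell* of a cell consists of its pixels with numbers in $[2^j,2^{j+1})$.

**Lemma 2.** *There are weights $\omega_{xy}\ge0$ on unordered pairs of pixels in a common cell such that*
$$\sum_{\{x,y\}:\,e\in[x,y]}\omega_{xy}\le d_e\quad\text{for every edge }e,$$
*and whose graph Laplacian $\Delta$ satisfies $\operatorname{tr}(\mathrm{Id}+\Delta)^{-1}\le CJ\log^3(2L)$.*

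*Proof.* In shell $j$, label the pixels $i=0,1,\dots$ in order, so that $i<2^j$. Link each $i\ge1$ to $i-2^v$, where $2^v$ is the largest power of two dividing $i$. Give every link the weight $2^j/j$.

Links of one length cover disjoint sets of edges, and there are at most $j$ lengths. So each edge of the shell carries total weight at most $2^j\le d_e$.

The links form a tree, and each pixel is at most $j$ links from the root $0$. Let $\Delta_0$ be the Laplacian of this tree with the root's row and column deleted. The diagonal entry of $\Delta_0^{-1}$ at $i$ is the sum of the reciprocal weights on the path from $i$ to the root. It is at most $j^2/2^j$, so $\operatorname{tr}\Delta_0^{-1}\le j^2$. By eigenvalue interlacing, the shell contributes at most $1+j^2$ to $\operatorname{tr}(\mathrm{Id}+\Delta)^{-1}$. Now sum over $j\le\log_2L$ and over the cells. $\square$

Put $\Lambda=(\mathrm{Id}+\Delta)^{1/2}$. The columns of $U$ are constant on cells, so $\Lambda U=U$. Hence $\Lambda X_0=X_0$, and $\Lambda$ commutes with $P_U$.

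**Lemma 3.** *Let $W=P_U^\perp WP_V^\perp$ with $\|W\|\le1$. Let $\Phi$ satisfy $\Phi_e=\nu_e$ on jumps and $\|\Phi_e\|\le1-d_e/(2L)$ on all edges. Then*
$$UV^T+\Lambda W+\tau\nabla^T\Phi\in\partial R(X_0).$$
*The same holds for $R_+$ with $\Lambda$ replaced by $\mathrm{Id}$.*

*Proof.* Let $(K,K',t)$ be feasible for $X$. By (3) and Lemma 2,
$$\operatorname{tr}(\Lambda K\Lambda)=\operatorname{tr}K+\sum_{\{x,y\}}\omega_{xy}(K_{xx}+K_{yy}-2K_{xy})\le\operatorname{tr}K+2\kappa\sum_ed_et_e.$$
Multiplying (1) on both sides by $\operatorname{diag}(\Lambda,\mathrm{Id})$ shows that $2\|\Lambda X\|_*\le\operatorname{tr}(\Lambda K\Lambda)+\operatorname{tr}K'$. Since $\kappa=\tau/(2L)$, we obtain
$$R(X)\ge\|\Lambda X\|_*+\tau\sum_e\Big(1-\frac{d_e}{2L}\Big)\|(\nabla X)_e\|\ge\langle UV^T+W,\Lambda X\rangle+\tau\langle\Phi,\nabla X\rangle.$$
At $X=X_0$ the right side is $R_+(X_0)$, which equals $R(X_0)$ by Lemma 1. This proves the first claim. For $R_+$, the same inequalities with $\Lambda=\mathrm{Id}$ are immediate. $\square$

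For $\alpha\in\{1,\frac12\}$ define
$$F^\alpha_e=\begin{cases}\nu_e&\text{if }e\text{ is a jump},\\ \big(1-(d_e/|I|)^\alpha\big)\nu_I&\text{if }e\text{ is an inner edge of }I,\\ 0&\text{otherwise},\end{cases}$$
and put $Z^\alpha=UV^T+\tau\nabla^TF^\alpha$.

### B. Proof of Theorem 1

**Step 1: growth of the regularizer.** On a cell $I$, every row of $\nabla^TF^1$ is $\pm\nu_I/|I|$, and $|I|\ge L/3$. By (6), (7) and $\mu\ge1$,
$$\|Z^1\|_\infty\le7\mu\sqrt{r/(Nn)}. \tag{9}$$

For an inner edge $e$ of $I$, put $\phi=d_e/L\le1$. If $y_e\perp\nu_I$ and $\|y_e\|\le\frac12\sqrt\phi$, then
$$\|F^1_e+y_e\|^2\le(1-\phi)^2+\phi/4\le(1-\phi/2)^2.$$
Apply Lemma 3 with $\Phi=F^1+y$, where $y$ vanishes off the inner edges, and maximize over $W$ and $y$. For every $H$ this gives
$$R(X_0+H)-R(X_0)\ge\langle Z^1,H\rangle+\mathcal N(H), \tag{10}$$
where $\mathcal N$ is the seminorm
$$\mathcal N(H)=\|P_U^\perp\Lambda HP_V^\perp\|_*+\kappa\sum_I\sum_{e\text{ inner in }I}\sqrt{Ld_e}\,\big\|(\nabla H)_e(\mathrm{Id}-\nu_I^T\nu_I)\big\|.$$

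**Step 2: splitting a random matrix.** Let $k=\lceil11\log(Nn)\rceil$, and write $[Y]_k=(\mathbb E\|Y\|^k)^{1/k}$. We use the matrix Bernstein inequality [16, Theorem 1.6] in its integrated form. Let $Y_i$ be independent centered $a\times b$ matrices with $\|Y_i\|\le\beta$. Suppose that $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have norm at most $v$, and that $k\ge\log(a+b)$. Then
$$\Big[\sum_iY_i\Big]_k\le C\big(\sqrt{vk}+\beta k\big). \tag{11}$$
Taking a maximum of at most $Nn$ variables multiplies a common bound on $[\cdot]_k$ by at most $(Nn)^{1/k}\le2$.

**Lemma 4.** *Let $\xi\in\mathbb R^{N\times n}$ have independent symmetric entries with $|\xi_{xj}|\le1$ and $\mathbb E\xi_{xj}^2\le p$. Assume $pn\ge\mu k$, and put*
$$\eta=\mu\Big(\frac rN+\frac1n+\frac r{nL}\Big).$$
*There are nonnegative random variables $A_1,A_2$ such that*
$$|\langle\xi,H\rangle|\le A_1\|H\|_1+A_2\,\mathcal N(H)\quad\text{for all }H,$$
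*with $[A_1]_k\le C(\sqrt{p\eta k}+\eta k)$ and $[A_2]_k\le C\sqrt{pDk}$.*

*Proof.* The vector $\nu_I$ lies in the row space of $X_0$, so $\Pi_I=P_V-\nu_I^T\nu_I$ is an orthogonal projection. Let $\bar\xi_I$ be the average row of $\xi$ on $I$. Write
$$\xi=E+\Xi+P_U^\perp\xi P_V^\perp,$$
where, for $x\in I$,
$$E_x=(P_U\xi P_V^\perp)_x+\xi_x\nu_I^T\nu_I+\bar\xi_I\Pi_I,\qquad\Xi_x=(\xi_x-\bar\xi_I)\Pi_I.$$

*The first piece.* Each of the three terms of $E_{xj}$ is a linear form in $\xi$. By (5)–(7), both its largest absolute coefficient and the sum of its squared coefficients are at most $\mu r/N$, $\mu/n$ and $3\mu r/(nL)$, respectively. So (11) gives the required bound for $A_1=\|E\|_\infty$.

*The second piece.* The rows of $\Xi$ sum to zero on each cell. Therefore $\Xi=\nabla^TY$, where $Y$ is supported on the inner edges and, in the numbering of the cell,
$$Y_e=\pm\sum_{i\in I}b_i\,\xi_i\Pi_I,\qquad b_i=\mathbf 1_{i\le d_e}-\frac{d_e}{|I|}.$$
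Here $Y_e\perp\nu_I$, $|b_i|\le1$ and $\sum b_i^2\le d_e$. Expand $Y_e$ over the entries of $\xi$ and apply (11) with $v=prd_e$ and $\beta=\sqrt{\mu r/n}$. Since $pn\ge\mu k$, this gives $[Y_e]_k\le C\sqrt{prd_ek}$. Since $\kappa^2L\ge r/s$,
$$\Big[\max_{e\text{ inner}}\frac{\|Y_e\|}{\kappa\sqrt{Ld_e}}\Big]_k\le C\sqrt{psk}.$$
The quantity $|\langle\Xi,H\rangle|=|\langle Y,\nabla H\rangle|$ is at most this maximum times $\mathcal N(H)$.

*The third piece.* Because $\Lambda$ commutes with $P_U$,
$$|\langle P_U^\perp\xi P_V^\perp,H\rangle|=|\langle\Lambda^{-1}\xi,\,P_U^\perp\Lambda HP_V^\perp\rangle|\le\|\Lambda^{-1}\xi\|\,\mathcal N(H).$$
Apply (11) with $v=p(\operatorname{tr}\Lambda^{-2}+n)$ and $\beta=1$. Lemma 2 and $pn\ge k$ give $[\Lambda^{-1}\xi]_k\le C\sqrt{pDk}$.

Let $A_2$ be the sum of the coefficients obtained for the last two pieces. $\square$

**Step 3: a uniform bound.** Define the deterministic norm
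$$\|H\|_\diamond=p\gamma\|H\|_1+\lambda^{-1}\mathcal N(H).$$
Condition (8) gives $\eta k\le(C/C_0)\,p\gamma^2$. In particular $pn\ge\mu k$ when $C_0$ is large. Choose $c_0$ small and then $C_0$ large. Every $\xi$ as in Lemma 4 then satisfies
$$\Big[\sup_{\|H\|_\diamond\le1}|\langle\xi,H\rangle|\Big]_k\le\frac{[A_1]_k}{p\gamma}+\lambda[A_2]_k\le\frac1{48}. \tag{12}$$

Let $\delta_{xj}$ be independent Bernoulli variables of mean $p'\le p$, and let $\varepsilon_{xj}$ be independent fair signs. We symmetrize, and then apply the contraction principle to the function $|\cdot|$, conditionally on $\delta$ [17, Lemma 6.3 and Theorem 4.12]. Each step costs a factor of two, so
$$\Big[\sup_{\|H\|_\diamond\le1}\Big|\sum_{x,j}(\delta_{xj}-p')|H_{xj}|\Big|\Big]_k\le4\Big[\sup_{\|H\|_\diamond\le1}\Big|\sum_{x,j}\varepsilon_{xj}\delta_{xj}H_{xj}\Big|\Big]_k\le\frac1{12}. \tag{13}$$
By Markov's inequality, each supremum on the left of (12) and (13) exceeds $1/4$ with probability at most $3^{-k}$.

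**Step 4: conclusion.** Let $H_{\rm cl}$ and $H_{\rm co}$ be the restrictions of $H$ to the clean and the corrupted entries, and let $\sigma=\operatorname{sgn}S_0$. The increase of the data term,
$$\|\mathcal P_O(S_0-H)\|_1-\|\mathcal P_OS_0\|_1,$$
is at least $\|H_{\rm cl}\|_1-\langle\sigma,H\rangle$, and hence at least $\|H_{\rm cl}\|_1-\|H_{\rm co}\|_1$.

For random signs, apply (13) to the clean set and (12) to $\sigma$. For arbitrary values, apply (13) to both sets. In either case, with probability at least $1-2\cdot3^{-k}\ge1-(Nn)^{-10}$, the increase is at least
$$p\gamma\|H\|_1-\tfrac12\|H\|_\diamond\quad\text{for all }H.$$

By (8) and (9), $\|Z^1\|_\infty\le\lambda p\gamma/4$ when $C_0$ is large. Adding (10), we see that the objective $f$ of (4) satisfies
$$f(X_0+H)-f(X_0)\ge\tfrac14\lambda p\gamma\|H\|_1\quad\text{for all }H.$$
This proves exact recovery. Adding $E_0$ to $M$ changes $f$ by at most $\lambda\|\mathcal P_OE_0\|_1$ at every point, which gives the stability bound. $\square$

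### C. Proof of Theorem 2

Modify $X^\star$ in one of three ways, with $\epsilon>0$ small.

1. Add $\epsilon$ on one run, in the bands $j\equiv0\pmod r$. This changes $2Ln/r$ entries.
2. Add $\epsilon$ in one band, at all pixels of one type. This changes $N/r$ entries.
3. Move one jump by one pixel. This changes $n/2$ entries.

The first change preserves the row space and the second preserves the column space. Both preserve the runs. By continuity, the results lie in $\mathcal M(r,L,3)$.

After the third change, type $a$ occurs $N_a\ge N/r-1\ge7N/(8r)$ times. The $r$ spectra are still orthogonal. So a pixel of type $a$ has $\|U_x\|^2=1/N_a$ and $|(UV^T)_{xj}|^2=1/(N_an)$. This matrix also lies in $\mathcal M(r,L,3)$.

Choose the modification with the smallest set $\mathcal E$ of changed entries. Then
$$\frac1{|\mathcal E|}\ge\frac{r(s+n)+N}{6Nn},\qquad\text{so}\qquad p\gamma^2|\mathcal E|\le\frac1{64}.$$
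Outside $\mathcal E$, use independent errors $\pm1$ for both matrices. It suffices to choose the errors on $\mathcal E$ so that the two laws of the data are within total variation distance $1/4$. Any estimator then fails on one of the two matrices with probability at least $3/8$.

If $\gamma>1/4$, the probability that some entry of $\mathcal E$ is observed is at most $p|\mathcal E|\le1/4$, and we are done. Suppose that $\gamma\le1/4$, and let $u<u'$ be the two candidate values of an entry in $\mathcal E$.

For random signs, let an observed entry take the values $u-1,\,u,\,u',\,u'+1$ with probabilities
$$\frac{1-\gamma}2,\quad\gamma,\quad\gamma,\quad\frac{1-3\gamma}2$$
when the true value is $u$. Use the reversed list when it is $u'$. In both cases the entry is clean with probability $\gamma$ and the error sign is fair. The Kullback–Leibler divergence is $\gamma\log\frac{1-\gamma}{1-3\gamma}\le8\gamma^2$.

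For arbitrary values, let a corrupted entry show the other candidate. The divergence is $\gamma\log\frac{1+\gamma}{1-\gamma}\le8\gamma^2$.

In both models the total divergence is at most $8p\gamma^2|\mathcal E|\le1/8$. Pinsker's inequality completes the proof. $\square$

### D. Proof of Theorem 3

Inequality (10) holds for $R_+$ with $\Lambda=\mathrm{Id}$. Only the third piece in Lemma 4 needs a new argument.

Let $\theta=\sqrt{r/n}$. Cut shell $j$ of each cell into blocks of length $\lceil\theta2^j\rceil$, the last one possibly shorter. Let $\mathsf A$ be the projection that averages over each block. Then $\mathsf AU=U$ and $\operatorname{tr}\mathsf A\le Cs\log(2L)/\theta$. Hence
$$P_U^\perp\xi P_V^\perp=P_U^\perp\mathsf A\xi P_V^\perp+(\mathrm{Id}-\mathsf A)\xi P_V^\perp.$$
The first term contributes at most $\|\mathsf A\xi\|\,\mathcal N(H)$, and (11) gives $[\mathsf A\xi]_k\le C\sqrt{pD_+k}$.

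The second term equals $\nabla^TY'$, where $Y'$ consists of signed partial sums within the blocks. Each $Y'_e$ is orthogonal to the row space of $X_0$, and hence to $\nu_I$. If $e$ lies inside a block of shell $j$, then $\theta d_e\ge\theta2^j>1$, and the block has at most $2\theta d_e$ pixels. By (11) with $v=2pn\theta d_e$ and $\beta=1$, we get $[Y'_e]_k\le C\sqrt{pn\theta d_ek}$. Therefore
$$\Big[\max_{e\text{ inner}}\frac{\|Y'_e\|}{\kappa\sqrt{Ld_e}}\Big]_k\le C\sqrt{pk\,sn\theta/r}\le C\sqrt{pD_+k}.$$
So Lemma 4 holds with $D_+$. Since $D_+\ge s+n$, Steps 3 and 4 apply unchanged. $\square$

### E. Proof of Theorem 4

Let $\mathcal R$ be the regularizer, and let $\beta$ be the weight of $\|\nabla_1X\|_*$ in it. The directional derivative of the data term at $X^\star$ is
$$\psi(H)=\|H_{\rm cl}\|_1-\langle\sigma,H\rangle.$$
If $X^\star$ is a solution, then
$$\mathcal R'(X^\star;H)+\lambda\psi(H)\ge0\quad\text{for all }H. \tag{14}$$

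**The terms at $X^\star$.** We have $\|X^\star\|_*=\sqrt{rNn}$. For $i=2,3$, the matrix $\nabla_iX^\star$ has entries $0,\pm2$, squared Frobenius norm at least $Nn$, and operator norm at most $2\sqrt{Nn/r}$. Using $\|A\|_*\ge\|A\|_F^2/\|A\|$, we obtain
$$\|\nabla_iX^\star\|_*\ge\tfrac12\sqrt{rNn},\qquad\sqrt n\,\|\nabla_iX^\star\|_{2,1}\ge\|\nabla_iX^\star\|_1\ge\tfrac12Nn.$$
The matrix $G=\nabla_1X^\star$ has $s_0\in[s/4,s/2]$ nonzero rows. All types occur equally often on each side of the jumps, so $\|G\|\le2\sqrt{s_0n/r}$. Thus
$$\|G\|_*\ge\sqrt{rs_0n},\qquad\sqrt n\,\|G\|_{2,1}\ge\|G\|_1=s_0n.$$

**Three test directions.** Let $H_1=-X^\star$ and $H_2=-\nabla_1^TG$. The latter has exactly $s_0n$ nonzero entries, all equal to $\pm2$. For a fixed $H$, the variable $\psi(H)$ has mean $p\gamma\|H\|_1$ and variance at most $p\|H\|_F^2$. Since $p\gamma^2n\ge1$, Chebyshev's inequality shows that, except with probability $C/s$,
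$$\psi(H_1)\le2p\gamma Nn,\qquad\psi(H_2)\le4p\gamma s_0n. \tag{15}$$

Let $b=1$ in case (a) and $b=L$ in case (b). In case (c), let $b$ be the largest power of two not exceeding $L\sqrt{r/n}$. In every case $b$ divides $L$ and $p\gamma^2b\le c$. Cut the lines into blocks of $b$ pixels, and let $(H_3)_{xj}$ be the sum of $\sigma_{yj}$ over the block containing $x$.

The variable $Q=\langle\sigma,H_3\rangle$ is the sum of the squared block sums. It has mean $p\rho Nn$ and variance at most $Nn(p+3p^2b)$. So $pNn/4\le Q\le2pNn$, except with probability $C/s$. Conditioning on an entry being clean gives
$$\mathbb E\|(H_3)_{\rm cl}\|_1\le p\gamma Nn\sqrt{pb}\le\sqrt c\,pNn.$$
Take $c$ small and $s$ large. By Markov's inequality, with probability at least $0.9$ we have (15) together with
$$\psi(H_3)\le-\tfrac18pNn,\qquad\|H_3\|_F^2\le2bpNn,\qquad\|\nabla_1H_3\|_F^2\le8pNn. \tag{16}$$
This event does not depend on the weights or on $\lambda$.

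**Consequences of optimality.** Applying (14) to $H_1$ gives
$$\mathcal R(X^\star)\le2\lambda p\gamma Nn. \tag{17}$$

For $0<\epsilon\le1/2$, passing from $X^\star$ to $X^\star+\epsilon H_2$ smooths each line. It multiplies $X^\star$ and each $\nabla_iX^\star$ on the left by a symmetric matrix with nonnegative entries and row sums at most one. So no term of $\mathcal R$ increases.

Each nonzero row of $G$ is spread over three consecutive edges with weights $\epsilon,\,1-2\epsilon,\,\epsilon$, and these triples are disjoint. So $\|G\|_*$ is multiplied by $\sqrt{(1-2\epsilon)^2+2\epsilon^2}$. Hence $\mathcal R'(X^\star;H_2)\le-2\beta\|G\|_*$, and (14) gives
$$\beta\le2\lambda p\gamma\sqrt{s_0n/r}. \tag{18}$$

Finally, $\mathcal R$ is a seminorm, so applying (14) to $H_3$ gives
$$\mathcal R(H_3)\ge\tfrac18\lambda pNn. \tag{19}$$

**The contradiction.** Use (16), the Cauchy–Schwarz inequality, and the fact that $\nabla_1H_3$ has at most $N/b$ nonzero rows. This yields three bounds.

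- Each nuclear term other than $\|\nabla_1\cdot\|_*$ has, at $H_3$, at most $C\sqrt{pbn/r}$ times its value at $X^\star$.
- For the TV terms, the corresponding ratio is at most $C\sqrt{pb}$ when $i=2,3$ and at most $CL\sqrt{p/b}$ when $i=1$. Both are at most $CL\sqrt{p/b}$.
- By (18), $\beta\|\nabla_1H_3\|_*\le C\lambda p\gamma Nn\sqrt{pn/(rL)}$.

Combining these with (17) and (19) gives $1\le Cp\gamma^2\Theta$. Here $\Theta=n/r$ in case (a), $\Theta=L$ in case (b), and
$$\Theta=\max(bn/r,\,L^2/b)\le2L\sqrt{n/r}$$
in case (c). The hypotheses give $p\gamma^2\Theta\le2c$, which is a contradiction for small $c$. $\square$

### F. Proof of Theorem 5

Let $g$ be a standard Gaussian $N\times n$ matrix, and put
$$\mathsf w=\mathbb E\operatorname{dist}\big(g,\operatorname{cone}\partial R(X_0)\big).$$
By [18, Corollary 3.3 and Proposition 3.6], at least $(\mathsf w+u)^2+1$ measurements give unique recovery with probability at least $1-e^{-u^2/2}$. Taking $u^2=20\log N$, it remains to bound $\mathsf w$.

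Let $\bar g$ be the cellwise average of $g$, and put $E=P_UgP_V^\perp+\bar gP_V$. As in Lemma 4,
$$g=E+\nabla^TY+P_U^\perp gP_V^\perp,$$
where $Y$ consists of the signed partial sums of $(g-\bar g)P_V$ within the cells. Each $Y_e$ is an isotropic Gaussian vector in an $r$-dimensional space, with coordinate variance at most $d_e$. Define
$$z=\max\Big\{\|\Lambda^{-1}g\|,\ \max_{e\text{ inner}}\frac{\|Y_e\|}{\kappa\sqrt{Ld_e}}\Big\},$$
$$W=\frac1zP_U^\perp\Lambda^{-1}gP_V^\perp,\qquad\Phi=F^{1/2}+\frac Y{z\tau}.$$
On an inner edge,
$$\|\Phi_e\|\le1-\sqrt{d_e/L}+\tfrac12\sqrt{d_e/L}\le1-\frac{d_e}{2L}.$$
So Lemma 3 shows that $g-E+zZ^{1/2}\in z\,\partial R(X_0)$. Therefore
$$\mathsf w\le\mathbb E\|E\|_F+\|Z^{1/2}\|_F\,\mathbb Ez.$$

Counting dimensions gives $\mathbb E\|E\|_F^2\le r(n+3s)$. Chevet's inequality gives $\mathbb E\|\Lambda^{-1}g\|\le\sqrt{\operatorname{tr}\Lambda^{-2}}+\sqrt n$. Gaussian concentration gives $\mathbb E\max_e\|Y_e\|/\sqrt{d_e}\le\sqrt r+\sqrt{2\log N}$. With Lemma 2 and $\kappa^2L\ge r/s$, we obtain
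$$(\mathbb Ez)^2\le C(s+n)\log^3N.$$

In a run of length at least two, the row of $\nabla^TF^{1/2}$ at pixel $i$ of a cell $I$ has norm at most
$$\frac{\sqrt i-\sqrt{i-1}}{\sqrt{|I|}}\le\frac1{\sqrt{i|I|}}.$$
In a run of length one, its norm is at most $2$. Since $\chi\ge1$,
$$\|\nabla^TF^{1/2}\|_F^2\le C\log N\sum_I\frac1{|I|}\le C\log N\Big(\sum_{i=1}^s\frac1{\ell_i}+\frac N{L^2}\Big)\le C\chi\frac{s^2}N\log N.$$
Finally, $\tau^2\le16\mu rN/s^2$, so $\|Z^{1/2}\|_F^2\le C\mu\chi r\log N$. Hence $\mathsf w^2\le C\mu\chi\,r(s+n)\log^4N$. $\square$
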